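# Variance-Penalized Markov Decision Processes: Tight Bounds on the Number of Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average reward Markov decision process with $S$ states and $A$ actions can be solved from $SA$ equations that are linear in the transition probabilities. Gosavi (2014) proposed a system of about the same size for the average reward minus $\theta$ times the long-run variance. This paper determines how many such equations are needed if they must be solvable for every positive transition law and every solution must yield a good deterministic policy. Rewards are known and lie in $[0,1]$, and the bounds concern the worst reward function. For every $\theta>0$ and $A\ge2$, the number needed for optimal policies is $(1+o(1))(A-1)S^2$ as $S\to\infty$. For $\epsilon$-optimal policies, with $S\ge16$ and $0<\epsilon<1/128$, it is

$$\Theta\Big(SA\,\min\Big\{S,\ 1+\sqrt{\min\{\theta,\theta^3\}/\epsilon}\Big\}\Big).$$

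Gosavi's equations are not exact, but they are shown to lose at most $\min\{\theta,\theta^3\}$. For $S\ge256$, no system of their size improves this guarantee by more than an absolute constant factor.

**Keywords:** Variance-penalized MDPs; Bellman equation; lower bounds; dynamic programming; reinforcement learning

## 1. Introduction

The Bellman equation of a Markov decision process (MDP) has three properties on which reinforcement learning (RL) depends. It is linear in the transition probabilities, so it can be sampled in a simulator. Each of its solutions yields an optimal policy. Finally, it is small: it has $SA$ components, while the model has about $S^2A$ parameters.

The variance-penalized MDP of Filar et al. (1989) subtracts $\theta$ times the long-run variance from the average reward. Gosavi (2014) sought to keep all three properties for this criterion by coupling one table of Q-factors with one scalar that tracks the average reward. Xia (2016, 2020) showed that conditions of this kind are necessary for optimality but describe only local optima. Xia and Ma (2023) obtain a global optimum by solving a sequence of classical MDPs. Brázdil et al. (2013) approximate a related problem by discretizing the mean. These works leave open whether a different small system of equations could be exact.

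The closest negative results concern other settings. Rowland et al. (2019) and Marthe et al. (2023) determine which functionals of the cumulative reward can be evaluated or optimized by particular recursions. Kastner et al. (2023) show that a model which reproduces all value functions can be inadequate for risk-sensitive planning. Sun et al. (2019) separate model-based from model-free learning under function approximation. None of these counts the equations needed by an arbitrary method for a finite variance-penalized MDP.

That count is the subject of this paper. No form or regularity is imposed on the equations beyond linearity in the transition probabilities. There are two main findings, both for the worst case over rewards in $[0,1]$.

1. Any positive penalty raises the number of equations needed for optimality from at most $SA$ to asymptotically $(A-1)S^2$. This is the number of transition probabilities of all actions but one.
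2. The trade-off between size and accuracy is determined up to absolute constants, for $S\ge16$ and $\epsilon<1/128$. For small $\theta$ it is governed by $\theta^3$, and Gosavi's system has the best order of accuracy available at its size.

Several tools are borrowed. The use of models that a few linear measurements cannot distinguish is standard in information-based complexity (Traub et al., 1988) and in property elicitation (Lambert et al., 2008; Frongillo and Kash, 2021). Building a parabola from iterated tent maps is also a known device; see Gärtner et al. (2013) and Yarotsky (2017). The main new ingredient is an MDP with so many tied optimal policies that about $(A-1)S^2$ independent changes of the model all break the tie.

Section 2 defines the systems under study and analyzes that of Gosavi. Section 3 contains the main theorems, and Section 4 draws their consequences for RL. Two numerical illustrations appear in Section 5, and open questions in Section 6. The longer proofs are in the appendices.

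## 2. Variance-Penalized MDPs

### 2.1 Notation and Background

The states are $1,\dots,S$, and the actions $1,\dots,A$, with $A\ge2$, are allowed in every state. A transition from $i$ to $j$ under action $a$ has probability $p(i,a,j)$ and reward $r(i,a,j)\in[0,1]$. A *kernel* will mean a transition law $p$ whose entries are all positive. Every policy then has a regular Markov chain, as Gosavi (2014) assumes. Policies are deterministic and stationary, which loses no optimality (Filar et al., 1989).

Let $\Pi_\mu$ be the steady-state distribution of policy $\mu$. For a function $g(i,a,j)$, write

$$\langle g\rangle_\mu=\sum_i\Pi_\mu(i)\sum_jp(i,\mu(i),j)\,g(i,\mu(i),j).$$

Given $\theta>0$, the mean, variance and score of $\mu$ are

$$\rho_\mu=\langle r\rangle_\mu,\qquad \sigma_\mu^2=\langle(r-\rho_\mu)^2\rangle_\mu,\qquad \phi_\mu=\rho_\mu-\theta\sigma_\mu^2 .$$

Let $\phi^*=\max_\mu\phi_\mu$. A policy is $\epsilon$-optimal if $\phi_\mu\ge\phi^*-\epsilon$. The kernel is shown as an argument when needed. Note that $\sigma_\mu^2\le\rho_\mu(1-\rho_\mu)\le1/4$. Throughout,

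$$\omega=\min\{1,\theta\},\qquad \kappa=\theta\omega^2=\min\{\theta,\theta^3\}.$$

For a scalar $c$, set $r_c=r-\theta(r-c)^2$. Expanding the square gives the pseudo-mean identity used by Xia (2016, 2020):

$$\langle r_c\rangle_\mu=\phi_\mu-\theta(\rho_\mu-c)^2.\tag{1}$$

The following fact is classical (Puterman, 1994, Chap. 8; Abounadi et al., 2001).

**Lemma 2.1:** *For every kernel and every real function $g$, the equations*

$$Q(i,a)=\sum_jp(i,a,j)\Big[g(i,a,j)+\max_bQ(j,b)-Q(1,1)\Big]\quad\text{for all }(i,a)\tag{2}$$

*have a unique solution. It satisfies $Q(1,1)=\max_\mu\langle g\rangle_\mu$, and every policy that is greedy for $Q$ attains this maximum.*

### 2.2 Bellman Systems

**Definition 2.2:** A *Bellman system of size $D$* consists of a set $\mathcal Y$, vectors $f(x;i,a,j)\in\mathbb R^D$ for $x\in\mathcal Y$, and a policy $\mu_x$ for each $x\in\mathcal Y$. The point $x$ *solves the system at $p$* if

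$$F(x,p)\equiv\sum_{i,a,j}p(i,a,j)\,f(x;i,a,j)=0.$$

The system may depend in any way on $r$, $\theta$ and the desired accuracy, but not on $p$. Terms free of $p$ are allowed, since they can be multiplied by $\sum_jp(1,1,j)=1$. Thus (2) is a system of size $SA$. Additional tables, augmented states and invariance equations also fit the definition.

**Definition 2.3:** A system is *$\epsilon$-sound* if, at every kernel, it has a solution and $\mu_x$ is $\epsilon$-optimal for every solution $x$. Let $D_\epsilon=D_\epsilon(S,A,\theta)$ be the least $D$ such that every reward function with values in $[0,1]$ has an $\epsilon$-sound system of size at most $D$.

The lower bounds all use one observation. If $x$ solves a system at $p$, then it also solves it at every kernel $p+\delta$ with

$$F(x,\delta)=0.\tag{3}$$

For fixed $x$, this imposes only $D$ linear conditions on $\delta$.

### 2.3 The Q-factor Equation of Gosavi

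Equations (10)–(12) of Gosavi (2014) form a Bellman system, called *System G* here. Its points are tuples $(Q,\mu,\Pi,\rho)$ in which $\mu$ is greedy for $Q$ and $\Pi$ is a probability vector. The policy returned is $\mu$. The equations are (2) with $g=r_\rho$, together with

$$\Pi(j)=\sum_i\Pi(i)p(i,\mu(i),j)\ \text{ for all }j,\qquad \rho=\sum_{i,j}\Pi(i)p(i,\mu(i),j)r(i,\mu(i),j).$$

The size is $SA+S+1$.

Proposition 2.10 of that paper amounts to the claim that every solution of System G is optimal. This is false; an example is in Section 5.1. (Its Proposition 2.8, which has a stronger hypothesis, is unaffected.) The following guarantee holds instead. The existence part is essentially Theorem 2 of Xia (2020).

**Proposition 2.4:** *System G is $\kappa$-sound.*

**Proof:** Let an optimal policy have mean $\rho_*$ and variance $\sigma_*^2$. Solve (2) with $g=r_{\rho_*}$, and let $\mu$ be greedy. By (1), $\phi_\mu-\theta(\rho_\mu-\rho_*)^2\ge\phi^*$. Hence $\rho_\mu=\rho_*$, and a solution exists.

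Now let $\mu$ come from any solution, and put $d=\rho_*-\rho_\mu$. Since $\mu$ is optimal for the reward $r_{\rho_\mu}$, Equation (1) gives

$$0\le\phi^*-\phi_\mu=d+\theta\sigma_\mu^2-\theta\sigma_*^2\le\theta d^2 .$$

If $d\le0$, the first inequality yields $|d|\le\theta/4$. If $d>0$, then $\sigma_*^2\le1-\rho_*\le1-d$, and the last inequality yields $d\le\theta(1-d+d^2)\le\theta$. Since $|d|\le1$, one has $|d|\le\omega$ in both cases. The loss is therefore at most $\theta\omega^2=\kappa$. □

## 3. Dynamic Programming

### 3.1 Optimal Policies

**Theorem 3.1:** *Let $\theta>0$ and $A\ge2$. If the integers $q\ge1$ and $M\ge2$ satisfy $S\ge3+M(2^q+q)$, then*

$$\Delta\equiv(A-1)M(M-1)(2^q-1)^2\ \le\ D_0\ \le\ (A-1)S^2+AS+1.$$

*Consequently, as $S\to\infty$, uniformly in $A$ and $\theta$,*

$$D_0=(A-1)S^2\big(1+O(S^{-1/2}\log S)\big).$$

The lower bound rests on the next result, whose proof is in Appendix B.

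**Proposition 3.2:** *Under the conditions of Theorem 3.1, there are a reward function with values in $[0,1]$, a kernel $p_0$, and a $\Delta$-dimensional linear space $U$ of arrays $\delta(i,a,j)$ with $\sum_j\delta(i,a,j)=0$, having the following property. For every policy $\mu$ and every nonzero $\delta\in U$, there are real numbers $\eta$ arbitrarily close to $0$ for which $\mu$ is not optimal at $p_0+\eta\delta$.*

**Proof (Theorem 3.1):** Suppose that a $0$-sound system for this reward function has size less than $\Delta$. Let $x$ solve it at $p_0$. Some nonzero $\delta\in U$ satisfies (3). Then $\mu_x$ is optimal at $p_0+\eta\delta$ for all small $|\eta|$, contrary to Proposition 3.2.

For the upper bound, let $\nu$ range over the $(A-1)S+1$ policies that use action 1 in all states but at most one. Let $x$ contain a probability vector and two scalars for each $\nu$. Impose $S-1$ invariance equations on the vector, and two equations identifying the scalars with $\langle r\rangle_\nu$ and $\langle r^2\rangle_\nu$. This system has a unique solution at each kernel. Its size is $((A-1)S+1)(S+1)$, which is the stated bound.

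It remains to show that the solution determines all the scores. Put $y_\mu(i,a)=\Pi_\mu(i)I\{\mu(i)=a\}$, where $I$ is the indicator function, and define

$$Z=\Big\{y\in\mathbb R^{SA}:\ \sum_ay(j,a)=\sum_{i,a}y(i,a)p(i,a,j)\text{ for all }j\Big\}.$$

The vectors $y_\nu$ span $Z$. Indeed, subtracting multiples of them from any $y\in Z$ removes the coordinates with $a\ne1$. What remains is invariant for the policy that always uses action 1, so it is a multiple of that policy's vector.

Thus $x$ determines $Z$ and the two linear functionals on $Z$ that give the moments of the reward. For any $\mu$, the vector $y_\mu$ is the only element of $Z$ that sums to one and is supported on the pairs $(i,\mu(i))$. Hence $x$ determines every $\phi_\mu$, and $\mu_x$ can be taken to be a maximizer.

Finally, choose $q=\lceil\frac12\log_2S\rceil$ and $M=\lfloor(S-3)/(2^q+q)\rfloor$. Then $(M-1)(2^q-1)\ge S-O(\sqrt S\log S)$, which proves the asymptotic formula. □

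### 3.2 Near-Optimal Policies

**Theorem 3.3:** *Let $\theta>0$, $S\ge16$, $A\ge2$ and $0<\epsilon<1/128$. Then*

$$2^{-18}\ \le\ \frac{D_\epsilon}{SA\,\min\{S,\ 1+\sqrt{\kappa/\epsilon}\}}\ \le\ 2 .$$

The constants have not been optimized. The lower bound combines two constructions, which are analyzed in Appendix C.

**Proposition 3.4:** *Let $\theta>0$, $S\ge16$, $A\ge2$ and $\epsilon\ge0$.*

*(i) If $\epsilon<1/128$, then $D_\epsilon>SA/8$.*

*(ii) If $M$ is an integer with $1\le M\le S/16$ and $\epsilon<2^{-24}\kappa/M^2$, then $D_\epsilon>SAM/8$.*

**Proof (Theorem 3.3):** Let $y=\min\{S/16,\ 2^{-13}\sqrt{\kappa/\epsilon}\}$. Apply part (i) if $y<1$, and part (ii) with $M=\lfloor y\rfloor$ otherwise. This gives $D_\epsilon\ge SA\max\{1,y\}/16$. The lower bound follows because

$$\min\{S,1+\sqrt{\kappa/\epsilon}\}\le1+2^{13}y\le2^{14}\max\{1,y\}.$$

For the upper bound, the equations $x=p$ show that $D_\epsilon\le S^2A$. A second system uses $K+1$ tables, where $K=\lceil\frac12\sqrt{\kappa/\epsilon}\rceil$. Table $Q_0$ satisfies (2) with $g=r$. For $1\le k\le K$, table $Q_k$ satisfies (2) with $g=r_{c_k}$, where

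$$c_k=Q_0(1,1)-(k-\tfrac12)\,\omega/K.$$

A unique solution exists by Lemma 2.1. Return a greedy policy of a table that maximizes $Q_k(1,1)$ over $k\ge1$.

The mean $\rho_*$ of an optimal policy lies in $[0,Q_0(1,1)]$, and $\rho_*\ge\phi^*\ge Q_0(1,1)-\theta/4$. It therefore lies in $[Q_0(1,1)-\omega,\,Q_0(1,1)]$, so some $c_k$ is within $\omega/(2K)$ of it. By (1), the score of the returned policy is at least

$$\max_{k\ge1}Q_k(1,1)\ge\phi^*-\kappa/(4K^2)\ge\phi^*-\epsilon.$$

The size is $(K+1)SA\le2SA(1+\sqrt{\kappa/\epsilon})$. □

Taking $M=8k$ in Proposition 3.4(ii) shows how much $k$ tables' worth of equations can achieve.

**Corollary 3.5:** *Let $k\ge1$ be an integer and $S\ge128k$. If $D_\epsilon\le kSA$, then $\epsilon\ge2^{-30}\kappa/k^2$.*

System G has size at most $2SA$. For $S\ge256$, its guarantee in Proposition 2.4 is therefore the best possible at its size, up to an absolute constant.

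The bounds also apply to algorithms that are not presented as equations. Call the evaluation of one linear functional of $p$ a *backup*. Updating one Q-factor in value iteration takes one backup.

**Corollary 3.6:** *Suppose that a deterministic algorithm knows $r$ and $\theta$, accesses $p$ only through adaptively chosen backups, and always returns an $\epsilon$-optimal policy. Then it needs at least $D_\epsilon$ backups in the worst case.*

**Proof:** Suppose that $D$ backups always suffice, and pad shorter runs with the zero functional. Let $\mathcal Y$ be the set of answer sequences that occur. For $x\in\mathcal Y$, let the $k$th equation state that the functional chosen after answers $x_1,\dots,x_{k-1}$ has value $x_k$. By induction on $k$, the only solution at $p$ is the answer sequence of the run at $p$. With the algorithm's output as $\mu_x$, this is an $\epsilon$-sound system of size $D$. □

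## 4. Reinforcement Learning

Consider an RL algorithm that stores $x\in\mathbb R^D$. After a transition $(i,a,j)$, it adds $f(x;i,a,j)$ to $x$, with each coordinate multiplied by a step size. If the pairs $(i,a)$ are sampled with fixed frequencies, these can be absorbed into $f$. The points where the expected update vanishes, called *rest points*, are then the solutions of $F(x,p)=0$.

The pairs may instead come from one trajectory, with an exploration rule determined by $x$. The rest points are then described by adjoining the steady-state probabilities to $x$ and adding $S$ invariance equations.

In either case, if rest points always exist and all yield $\epsilon$-optimal policies, then $D\ge D_\epsilon-S$ for the worst reward function. For $\epsilon=0$, such an algorithm is not model-free in the sense of Strehl et al. (2006), who require $o(S^2A)$ space.

One might hope to escape Theorem 3.1 by ignoring the special kernel $p_0$, or by making the wrong rest points unstable. The next result addresses both ideas.

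**Theorem 4.1:** *Take the reward function and the kernel $p_0$ of Proposition 3.2. There are $\epsilon_0>0$ and a neighborhood $\mathcal N$ of $p_0$ such that every system of size $D<\Delta$ has the following properties.*

*(i) If $x$ is a solution at some kernel in $\mathcal N$, then $x$ is also a solution at a kernel where $\mu_x$ is not $\epsilon_0$-optimal.*

*(ii) Let $\mathcal Y=\mathbb R^D$ and let $f$ be locally Lipschitz in $x$. Suppose that $x_0$ is a locally exponentially stable equilibrium of $\dot x=F(x,p_0)$. Then there are kernels $p$ arbitrarily close to $p_0$ at which $\mu_{x_0}$ is not optimal, although $x_0$ is a locally exponentially stable equilibrium of $\dot x=F(x,p)$.*

**Proof:** (i) Choose $\eta_0>0$ so that $p+\eta\delta$ is a kernel for all kernels $p$ near $p_0$, all unit vectors $\delta\in U$, and all $|\eta|\le\eta_0$. The quantity

$$\min_\mu\ \min_{\delta\in U,\ \|\delta\|=1}\ \max_{|\eta|\le\eta_0}\big[\phi^*(p+\eta\delta)-\phi_\mu(p+\eta\delta)\big]$$

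is continuous in $p$. It is positive at $p_0$, by Proposition 3.2 and compactness. It therefore exceeds some $\epsilon_0>0$ on a neighborhood $\mathcal N$. Now take a unit vector $\delta\in U$ satisfying (3).

(ii) Take a nonzero $\delta\in U$ with $F(x_0,\delta)=0$. Near $x_0$, the vector fields at $p_0+\eta\delta$ and at $p_0$ differ by at most $C|\eta|\,\|x-x_0\|$ for some constant $C$. Choose a time $T$ over which the flow at $p_0$ divides all small distances from $x_0$ by at least four.

Start both flows at a point $x(0)$ near $x_0$. By Gronwall's inequality, they differ on $[0,T]$ by at most $C'|\eta|\,\|x(0)-x_0\|$. For small $|\eta|$, the perturbed flow therefore halves small distances over time $T$, and enlarges them by at most a constant factor in between. This is exponential stability. Proposition 3.2 supplies arbitrarily small $|\eta|$ at which $\mu_{x_0}$ is not optimal. □

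## 5. Numerical Results

Both illustrations can be checked by hand.

### 5.1 Two-State MDP

Let $S=A=2$, let all transition probabilities be $1/2$, and take $\theta=0.15$, the value used in Gosavi's two-state experiment. Action 1 pays $1$ if the next state is 1, and $0$ otherwise. Action 2 always pays $0.4627$.

With $\rho=1/2$, the expected values of $r_\rho$ under the two actions are

$$0.5-0.15/4=0.4625\qquad\text{and}\qquad0.4627-0.15(0.0373)^2=0.462491\ldots$$

Taken as Q-factors in both states, these numbers solve System G, and action 1 is strictly greedy. Gosavi's value iteration never moves if started there. Yet always using action 2 has score $0.4627$. The loss, $0.0002$, is about $\theta^3/17$.

### 5.2 A Large MDP

Let $S=10{,}000$ and $A=2$. The risk-neutral equation has $20{,}000$ components, and System G has $30{,}001$. Theorem 3.1, with $q=8$ and $M=37$, gives for every $\theta>0$

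$$86{,}613{,}300\le D_0\le100{,}020{,}001 .$$

## 6. Conclusions

Under a variance penalty, a system of equations cannot be linear in the transition probabilities, exact and small at the same time. Giving up exactness is inexpensive when $\theta$ is small. Gosavi's system then loses at most $\theta^3$, and $k$ tables reduce the worst-case loss to order $\theta^3/k^2$.

The bounds count equations and backups. They do not limit the memory of a procedure that tries several values of the mean in turn and reuses one table. Three questions remain open.

(1) The lower-order term in Theorem 3.1 and the best constants in Theorem 3.3 are unknown.

(2) Theorem 4.1(ii) concerns exact optimality. The size needed for a given $\epsilon>0$, when only stable solutions must be good, is not determined here.

(3) Corollary 3.6 does not cover randomized algorithms.

## Appendix A  Designing the Rewards

Both main constructions assign to each pair $(i,a)$ a *line* $\ell_{i,a}(t)=u(i,a)+2b(i,a)t$. Define

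$$\Psi_\mu=\langle u\rangle_\mu+\langle b\rangle_\mu^2 .$$

For every real $t$,

$$\Psi_\mu=\sum_i\Pi_\mu(i)\,\ell_{i,\mu(i)}(t)-t^2+(\langle b\rangle_\mu-t)^2.\tag{A1}$$

The following lemma turns any choice of lines into rewards, so that one may work with $\Psi_\mu$ in place of $\phi_\mu$.

**Lemma A.1:** *Let $R>0$, $|b|\le R$ and $|u|\le R^2$, and put $L=\omega/(128R)$. There is a reward function with values in $[0,1]$ such that*

$$\phi_\mu=\tfrac12-\tfrac\theta{64}+\theta L^2\,\Psi_\mu$$

*for every policy, and for every kernel with $p(i,a,1)=p(i,a,2)=1/4$ for all $(i,a)$.*

**Proof:** For each $(i,a)$, set

$$m=\tfrac12+Lb,\qquad v=\tfrac1{64}+Lb/\theta-L^2(b^2+u).$$

Each of $|Lb|$, $|Lb/\theta|$ and $L^2|b^2+u|$ is at most $1/128$. Hence $0\le v\le1/32$. Let the reward be $m+\sqrt{2v}$ on entering state 1, $m-\sqrt{2v}$ on entering state 2, and $m$ otherwise. These values lie in $[0,1]$.

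Given $(i,a)$, the reward has mean $m$ and variance $v$. Therefore $\rho_\mu=\frac12+L\langle b\rangle_\mu$ and

$$\sigma_\mu^2=\langle v\rangle_\mu+L^2\big(\langle b^2\rangle_\mu-\langle b\rangle_\mu^2\big)=\tfrac1{64}+L\langle b\rangle_\mu/\theta-L^2\Psi_\mu .$$

Substitution in $\phi_\mu=\rho_\mu-\theta\sigma_\mu^2$ completes the proof. □

## Appendix B  Proof of Proposition 3.2

The proof has four steps. Lemma B.1 provides convex functions that obey a Bellman recursion. Lemma B.2 uses them as value functions of an MDP with exponentially many optimal policies. Lemma B.3 is a statement of linear independence. It is then used to show that no nonzero direction in $U$ changes all the optimal scores at the same rate.

Write $B=2^q$, $N=M(q+1)$, $n_m=m(q+1)$ and $y_+=\max\{y,0\}$. On the real line, let

$$W_0(t)=t,\qquad W_{n+1}(t)=\min\{2W_n(t),\,2-2W_n(t)\}.$$

For $n\ge0$ and $0<\tau<1$, define

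$$H_{n,\tau}(t)=\sum_{z:\,W_n(z)=\tau}(t-z)_+,\qquad G_{n+1}=H_{n,1/2},\qquad G_0=0 .$$

Thus $G_n(t)$ is the sum of $(t-z)_+$ over the odd multiples $z$ of $2^{-n}$ in $(0,1)$.

**Lemma B.1:** *For $n\ge0$ and $0<\tau<1$,*

$$H_{n,\tau}=2G_n+2^{-n}(W_n-\tau)_+=\max\Big\{2G_n,\ \ t-2^{-n}\tau+2\sum_{k=1}^{n-1}G_k\Big\}.\tag{B1}$$

*The second entry of the maximum is the larger exactly when $W_n(t)>\tau$. Moreover,*

$$\sum_{l=1}^{B-1}H_{n,l/B}=G_{n+1}+\dots+G_{n+q}.\tag{B2}$$

**Proof:** The function $2^{-n}W_n$ equals $t$ for $t\le0$ and has slopes $\pm1$. Its slope changes sign exactly at the points $k2^{-n}$ with $0<k<2^n$. At these points $W_n=1$ for odd $k$, and $W_n=0$ for even $k$. Hence

$$2^{-n}W_n=t+2\sum_{k=1}^{n-1}G_k-2G_n .$$

This gives the second equality in (B1) and identifies the larger entry.

The function $2^{-n}(W_n-\tau)_+$ vanishes for $t\le0$. Its slope rises by 1 at each solution of $W_n=\tau$, falls by 2 at each odd multiple of $2^{-n}$ in $(0,1)$, and changes nowhere else. This gives the first equality.

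Finally, $W_n(z)\in\{1/B,\dots,(B-1)/B\}$ exactly when $z\in(0,1)$ is a multiple of $2^{-n-q}$ but not of $2^{-n}$. This gives (B2). □

**States.** Besides states 1, 2 and 3, there are:

- *auxiliary* states $g_1,\dots,g_N$, where $g_n$ has *type* $(n-1,1/2)$;
- *main* states $(m,l)$, with $0\le m<M$ and $1\le l<B$, where $(m,l)$ has type $(n_m,l/B)$.

This uses $3+M(B+q)\le S$ states. Any others are *spare*. Let $\lambda_n=8S\cdot16^{N-n}$. The *scale* $\lambda(i)$ is $\lambda_n$ if $i=g_n$, and $\lambda_N$ if $i$ is a main state. Define

$$h(i;t)=\lambda(i)H_{n,\tau}(t)\quad\text{if $i$ has type }(n,\tau),$$

and $h(i;t)=0$ for states without a type.

**Base distribution.** Let $w(1)=w(2)=1/4$. Give each main state the weight $w_0=2^{-N}/\lambda_N$ and each spare state the weight $1/(8S)$. Set

$$w(g_n)=\begin{cases}2^{1-N}/\lambda_n&\text{if $q+1$ divides }n,\\ 2^{-N}/\lambda_n&\text{otherwise.}\end{cases}$$

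State 3 receives the remaining weight. All weights outside states 1, 2, 3 are at most $1/(8S)$, so $w(3)\ge3/8$.

By (B2), the main states contribute $2^{-N}G_n$ to $\sum_jw(j)h(j;t)$ for each $n\le N$ not divisible by $q+1$. Adding the auxiliary states gives

$$\sum_jw(j)h(j;t)=2^{1-N}\sum_{n=1}^NG_n(t)=2^{1-N}\sum_{k=1}^{2^N-1}(t-k2^{-N})_+ .$$

Let $\mathcal C_N$ be the set of odd multiples of $2^{-N-1}$ in $(0,1)$, and let $\ell_0(t)=2^{-N}t-4^{-N-1}$. Then

$$\gamma(t)\equiv\ell_0(t)+\sum_jw(j)h(j;t)=\max_{c\in\mathcal C_N}(2ct-c^2).$$

Indeed, both sides equal $\ell_0$ for $t\le2^{-N}$, and the slope of each rises by $2^{1-N}$ at each point $k2^{-N}$ in $(0,1)$. It follows that $\gamma(t)\le t^2$ for all $t$, with equality on $\mathcal C_N$.

**Actions.** In a state without a type, every action has line $\ell_0$ and transition probabilities $w$. In a state $i$ of type $(n,\tau)$:

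- Action 1 has line $\ell_0$. Its probabilities are obtained from $w$ by moving mass $2\lambda(i)/\lambda_n$ from state 3 to $g_n$. Nothing is moved if $n=0$.
- Every action $a\ge2$ has line $\ell_0(t)+\lambda(i)(t-2^{-n}\tau)$. Its probabilities are obtained from $w$ by moving mass $2\lambda(i)/\lambda_k$ from state 3 to $g_k$, for $k=1,\dots,n-1$.

Since $\lambda(i)\le\lambda_{n+1}$, the total mass moved is at most $1/8$. These rules therefore define a kernel $p_0$. The rewards are supplied by Lemma A.1, with any sufficiently large $R$.

For $c\in\mathcal C_N$ and $a\ge2$, let $\mu_{c,a}$ choose action $a$ in each state whose type $(n,\tau)$ satisfies $W_n(c)>\tau$. Let it choose action 1 in all other states.

**Lemma B.2:** *Each policy $\nu=\mu_{c,a}$ is optimal at $p_0$. If $\sum_j\delta(i,a',j)=0$ and $\delta(i,a',1)=\delta(i,a',2)=0$ for all $(i,a')$, then*

$$\frac{d}{d\eta}\Psi_\nu(p_0+\eta\delta)\Big|_{\eta=0}=\sum_i\Pi_\nu(i)\sum_j\delta(i,\nu(i),j)\,h(j;c),\tag{B3}$$

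*where $\Pi_\nu$ is evaluated at $p_0$.*

**Proof:** By (B1), for all $i$ and $t$,

$$\gamma(t)+h(i;t)=\max_{a'}\Big[\ell_{i,a'}(t)+\sum_jp_0(i,a',j)h(j;t)\Big],\tag{B4}$$

and $\nu(i)$ attains the maximum when $t=c$. For any policy $\mu$, averaging (B4) over $\Pi_\mu$ gives $\sum_i\Pi_\mu(i)\ell_{i,\mu(i)}(t)\le\gamma(t)\le t^2$. Taking $t=\langle b\rangle_\mu$ in (A1) shows that $\Psi_\mu(p_0)\le0$.

The rest is the usual sensitivity calculation (Cao, 2007). Let $\Pi^\eta$ be the steady-state distribution of $\nu$ at $p_0+\eta\delta$, and let $b^\eta$ be the corresponding average of $b$. Both are smooth near $\eta=0$. Average (B4) at $t=c$ over $\Pi^\eta$, and use (A1) and $\gamma(c)=c^2$. This yields

$$\Psi_\nu(p_0+\eta\delta)=\eta\sum_i\Pi^\eta(i)\sum_j\delta(i,\nu(i),j)h(j;c)+(b^\eta-c)^2 .$$

At $\eta=0$ the left side is at most $0$. Hence $b^0=c$ and $\Psi_\nu(p_0)=0$, so $\nu$ is optimal. Differentiation now gives (B3). □

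Let $\mathcal F$ consist of the constant function 1 and the functions $I\{y>l/B\}$ and $(y-l/B)_+$, for $1\le l<B$.

**Lemma B.3:** *The functions*

$$c\mapsto\prod_{m=0}^{M-1}\psi_m\big(W_{n_m}(c)\big),\qquad(\psi_0,\dots,\psi_{M-1})\in\mathcal F^M,$$

*are linearly independent on $\mathcal C_{M(q+1)}$.*

**Proof:** Use induction on $M$. The case $M=0$ concerns only the constant 1. A linear relation among the products can be grouped by first factor as

$$\sum_{\psi\in\mathcal F}\psi(c)\,R_\psi\big(W_{q+1}(c)\big)=0,$$

where each $R_\psi$ is a linear combination of the products for $M-1$.

Fix $c'\in\mathcal C_{(M-1)(q+1)}$. Its preimages under $W_{q+1}$ are $(k+c')/(2B)$ for even $k$ and $(k+1-c')/(2B)$ for odd $k$, where $0\le k<2B$. They all belong to $\mathcal C_{M(q+1)}$, and two of them lie in each interval $(l/B,(l+1)/B)$ with $0\le l<B$.

The function $\sum_\psi R_\psi(c')\psi$ is affine on each such interval and has two zeros there. It therefore vanishes on every interval. On the first interval, this forces the coefficient of the constant to be zero. On each later interval, it forces the coefficients of the two functions that first become nonzero there to be zero.

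Thus $R_\psi(c')=0$ for all $\psi$ and $c'$. By the induction hypothesis, every coefficient in the relation is zero. □

**Proof (Proposition 3.2):** For each main state $(m',l')$, define a vector $d_{m',l'}\in\mathbb R^S$ as follows, with $n=n_{m'}$:

- its entry at $(m',l')$ is $2^n/\lambda_N$;
- its entry at $g_n$ is $-2^{n+1}/\lambda_n$, if $n\ge1$;
- its entry at state 3 makes the sum zero, and all other entries vanish.

These vectors are linearly independent, since each is nonzero at its own main state and at no other main state. By (B1),

$$\sum_jd_{m',l'}(j)\,h(j;t)=\big(W_{n_{m'}}(t)-l'/B\big)_+ .$$

Let $U$ consist of the arrays with

$$\delta\big((m,l),a,\cdot\big)=\sum_{m'\ne m}\ \sum_{l'=1}^{B-1}z(a,m,l,m',l')\,d_{m',l'}\qquad(a\ge2),$$

for real coefficients $z$, and with all other rows zero. Its dimension is $\Delta$. These arrays vanish at $j=1,2$, so Lemma A.1 applies to $p_0+\eta\delta$.

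Suppose that $\delta\in U$ and that a policy $\mu$ is optimal at $p_0+\eta\delta$ for all small $|\eta|$. For each $c$ and $a$, the difference $\Psi_\mu-\Psi_{\mu_{c,a}}$ is then nonnegative near $\eta=0$. It vanishes at $\eta=0$ by Lemma B.2, so its derivative there is zero. The derivative (B3) is therefore the same for all the policies $\mu_{c,a}$.

Every row of $p_0$ gives probability $w_0$ to each main state. Each main state thus has steady-state probability $w_0$ under every policy. For $\nu=\mu_{c,a}$, the derivative (B3) equals

$$w_0\sum_{m\ne m'}\ \sum_{l,l'}z(a,m,l,m',l')\ I\{W_{n_m}(c)>l/B\}\,\big(W_{n_{m'}}(c)-l'/B\big)_+ .$$

For fixed $a$, this is constant on $\mathcal C_N$. The products appearing in it are distinct members of the family in Lemma B.3, and none is the member whose factors are all 1. Hence all the coefficients $z$ vanish, and $\delta=0$. □

## Appendix C  Proof of Proposition 3.4

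Here the change in the kernel must have a definite size. It is supplied by a standard fact about sections of a cube.

**Lemma C.1:** *Let $E$ be a linear subspace of $\mathbb R^{n\times(A-1)\times M}$ of codimension at most $n(A-1)M/2$. There are $z\in E$, with entries in $[-1,1]$, and an index $l$ such that at least $n/4$ indices $i$ satisfy $z(i,a,l)=1$ for some $a$.*

**Proof:** Let $z$ be a vertex of the intersection of $E$ with the cube. At least $\dim E$ of its entries equal $\pm1$. Otherwise, some nonzero vector of $E$ would vanish on those entries, and a small multiple of it could be both added to and subtracted from $z$.

Replacing $z$ by $-z$ if necessary, at least $n(A-1)M/4$ entries equal $+1$. At least $n(A-1)/4$ of these share an index $l$, and each $i$ accounts for at most $A-1$ of them. □

**Proof (Proposition 3.4(i)):** Let the reward be 1 on entering state 1, and 0 otherwise. Then $\rho_\mu=\Pi_\mu(1)$ and $\phi_\mu=\rho_\mu-\theta\rho_\mu(1-\rho_\mu)$. As a function of $\rho_\mu$, the score has slope at least 1 on $[1/2,1]$.

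Put $n=S-2$. Let every row of $p_0$ give probability $1/2$ to state 1, $1/4$ to state 2, and $1/(4n)$ to each other state. Suppose that $x$ solves, at $p_0$, a system of size at most $SA/8\le n(A-1)/2$.

For $i\ge3$ and $a\ne\mu_x(i)$, let $\delta$ move probability $z(i,a)/8$ from state 2 to state 1. Apply Lemma C.1, with $M=1$, to the subspace defined by (3). Then $p_0+\delta$ is a kernel at which $x$ is a solution.

The policy $\mu_x$ uses no altered row, so its mean is still $1/2$. Modify it by choosing an action with $z(i,a)=1$ wherever one exists. Each state $i\ge3$ still has steady-state probability $1/(4n)$. The mean, and hence the score, rises by at least

$$\frac n4\cdot\frac1{4n}\cdot\frac18=\frac1{128}.$$

The system is therefore not $\epsilon$-sound for $\epsilon<1/128$. □

**Proof (Proposition 3.4(ii)):** Put $K=4M$ and $n=S-2-K\ge S/2$. Besides states 1 and 2, there are $K$ *switch* states $s_1,\dots,s_K$ and $n$ *probe* states. Every row of $p_0$ gives probability $1/4$ to each of states 1 and 2, $1/(4K)$ to each switch state, and $1/(4n)$ to each probe state. Define

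$$t_j=\frac{2j-1-K}{K}\quad(1\le j\le K),\qquad c_k=\frac{2k-K}{K}\quad(0\le k\le K).$$

In state $s_j$, action 1 has line $-8(t-t_j)$, and the other actions have line $8(t-t_j)$. All remaining lines are zero. Apply Lemma A.1 with $R=4$, so that $\theta L^2=2^{-18}\kappa$.

*Scores at $p_0$.* Suppose that a policy $\mu$ uses an action other than 1 in $s_j$ exactly for $j\in J$, where $|J|=k$. Since $\sum_jt_j=0$,

$$\langle b\rangle_\mu=c_k,\qquad\langle u\rangle_\mu=-\frac4K\sum_{j\in J}t_j\le\frac{4k(K-k)}{K^2}=1-c_k^2,$$

with equality for $J=\{1,\dots,k\}$. Hence $\Psi_\mu(p_0)\le1$ for every policy. In the case of equality, (A1) with $t=c_k$ reads

$$\frac1{4K}\sum_j8|c_k-t_j|-c_k^2=1.\tag{C1}$$

*Perturbations.* For $1\le l\le M$, let $d_l$ have the entries $(1,-1,-1,1)/(8K)$ on $s_{4l-3},\dots,s_{4l}$, and zeros elsewhere. Then

$$\sum_jd_{l'}(s_j)\cdot8|c_{4l-2}-t_j|=\frac4{K^2}\,I\{l'=l\}.\tag{C2}$$

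Indeed, for $l'=l$ the four distances are $(3,1,1,3)/K$. For $l'\ne l$ they form an arithmetic progression, which is orthogonal to $(1,-1,-1,1)$.

Suppose that $x$ solves, at $p_0$, a system of size at most $SAM/8\le n(A-1)M/2$. For probe states $i$ and actions $a\ne\mu_x(i)$, set

$$\delta(i,a,\cdot)=\sum_{l'}z(i,a,l')\,d_{l'},$$

and let the other rows be zero. Apply Lemma C.1 to the subspace defined by (3), obtaining $z$ and $l$. The vectors $d_{l'}$ have disjoint supports, so no probability changes by more than $1/(8K)$. Thus $p=p_0+\delta$ is a kernel to which Lemma A.1 applies, and $x$ is a solution at $p$. Since $\mu_x$ uses no altered row, $\Psi_{\mu_x}(p)\le1$.

*A better policy.* Put $k=4l-2$. Let $\nu$ use action 2 in $s_1,\dots,s_k$ and action 1 in the other switch states. In each probe state $i$, let it use an action with $z(i,a,l)=1$ if there is one. In all remaining states, let it agree with $\mu_x$.

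Every probe state still has steady-state probability $1/(4n)$, so

$$\Pi_\nu(s_j)=\frac1{4K}+\frac1{4n}\sum_{i\text{ probe}}\delta(i,\nu(i),s_j).$$

Using (A1) with $t=c_k$, followed by (C1) and (C2),

$$\Psi_\nu(p)\ge\sum_j\Pi_\nu(s_j)\cdot8|c_k-t_j|-c_k^2\ge1+\frac1{4n}\cdot\frac n4\cdot\frac4{K^2}=1+\frac1{64M^2}.$$

Consequently $\phi_\nu(p)-\phi_{\mu_x}(p)\ge2^{-24}\kappa/M^2>\epsilon$, and the system is not $\epsilon$-sound. □
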